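# The Optimal Delay of Online Change-point Detection in Matrix Factor Models with Drifting Column Loadings

Claude

*Autonomous unpublished manuscript*

*Abstract*: A new row factor enters a series of $p_1\times p_2$ matrices at an unknown date, and its column loadings drift. We study how quickly it can be detected under Gaussian noise. Let $\theta^2$ be the strength of the factor, $L$ the coherence time of its loadings, and $\kappa=\theta^4L/p_2$. If $\kappa\le1$, the minimax delay is $(1+o(1))p_1p_2/\theta^4$, and the largest eigenvalue of the flattened, unprojected second moment matrix attains it. If $\kappa>1$, the delay is of smaller order. When $\theta$ is fixed and $p_1,p_2,L$ are of the same order $n$, the delay falls from order $n^2$ to order $n$ at $\kappa=1$. In this regime we obtain its exact constant on both sides, and one stopping rule attains it without knowing the strength or the drift. Polynomial statistics of degree up to a multiple of $n$ cannot realise the gain.

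## 1 Introduction

A matrix factor model has two sets of loadings, and anyone who monitors one of them must allow for movements in the other. Consider $p_1\times p_2$ observations

$$X_t=RF_tC_t^\top+\mathbf 1\{t>t^*\}\,\theta f_{t-t^*}\,u\,c_{t-t^*}^\top+E_t,\qquad 1\le t\le T.\tag{1.1}$$

The first term is the existing factor structure, which may be absent, and $E_t$ is noise. After the unknown date $t^*$, the row space of the model gains a direction $u$. The new factor has strength $\theta^2$, scores $f_t$, and unobserved column loadings $c_t$ that change with time.

There are two standard ways to look for $u$. One can *project* the data on an estimate of the column loadings, which removes most of the noise if that estimate remains accurate. Or one can *flatten* the data and use $\sum_tX_tX_t^\top$, which is unaffected by drift but makes no use of the persistence of $c_t$. This paper asks how much that persistence is worth to the best possible procedure.

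### 1.1 Literature review

Matrix factor models were developed by Wang, Liu and Chen (2019) and Chen and Fan (2023), and projected estimation by Yu et al. (2022). Our starting point is He, Kong, Trapani and Yu (2021). Building on Barigozzi and Trapani (2020), they monitor the first non-spiked eigenvalue of a projected second moment matrix. They argue that their procedure tolerates time-varying column loadings, since a break in $C$ can be absorbed in a larger column space. Their factors are pervasive, their discussion of delay is heuristic, and they give no lower bound. Under continuing drift, no column space of fixed dimension contains the loadings.

Estimation and testing with time-varying loadings are studied by Bates et al. (2013), Su and Wang (2017) and, for matrices, Chen et al. (2024). Zhang, Cen and Cho (2026) and Cen and Cho (2026) locate multiple breaks in tensor and matrix series offline. Xie, Xie and Moustakides (2020) study sequential detection of a constant spike. We know of no optimal delay under drifting loadings.

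For constant loadings, detection thresholds are known for spiked matrices (Baik, Ben Arous and Péché, 2005; Onatski, Moreira and Hallin, 2013; Perry et al., 2018) and symmetric spiked tensors (Chen, 2019; Jagannath, Lopatto and Miolane, 2020). The limiting information of finite-rank tensor models was computed by Barbier, Macris and Miolane (2017) and Chen, Mourrat and Xia (2022). For dynamic networks, Ghasemian et al. (2016) derived a drift-dependent threshold by the cavity method.

We use the theorem of Chen, Mourrat and Xia as an input. We also use conditioned second moments, as in Perry et al. (2018), and cycle counts, as in Mossel, Neeman and Sly (2015) and Banerjee and Ma (2022). Splitting a likelihood ratio according to overlap follows El Alaoui, Krzakala and Jordan (2020) and Bandeira et al. (2022).

### 1.2 Contributions and structure of the paper

We make three contributions. First, we find the critical rate of drift. At or above that rate, flattening is minimax optimal to first order, although the loadings may be nearly constant over polynomially many periods. Below it, flattening is slower than the optimum by an unbounded factor. Second, in the proportional regime we compute the optimal delay under slow drift and give a rule that is optimal in both phases. Third, we show that the flattened delay remains a barrier for polynomial statistics of high degree.

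Section 2 sets out the model, and Section 3 contains the monitoring schemes and main theorems. Section 4 discusses computation and projection, and Section 5 concludes. Proofs are in the Appendix.

We write $n=p_2$, and limits are taken as $n\to\infty$. For arrays of any shape, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are the Euclidean inner product and norm. The operator norm is $\|\cdot\|$. Positive constants $c,C$ may change between lines.

## 2 Model setup and preliminaries

**Assumption 1.** The entries of the $E_t$ are independent $N(0,1)$. The column space of $R$ is known and has fixed dimension $k_1\ge0$. The sequence $F_tC_t^\top$ is arbitrary and deterministic, and $u$ is a unit vector orthogonal to the columns of $R$.

Projecting on the orthogonal complement of $R$ removes the first term of (1.1). The discarded part is independent of the rest and unaffected by the break. We therefore take $k_1=0$ from now on.

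**Assumption 2.** The function $\rho$ is fixed, Hölder continuous and positive definite, with $\rho(0)=1$ and $|\rho(\tau)|\le C(1+|\tau|)^{-2}$. For a time scale $\ell$, put $K_{tr}=\rho((t-r)/\ell)$. Let $\eta=1/\ln n$ and $w=\lceil\ln^4n\rceil$. For all $t,r\le T$ and all intervals $I$ of $w$ periods,

$$|\langle c_t,c_r\rangle-K_{tr}|\le\eta,\qquad |f_t|\le\ln n,\qquad\Big|\frac1w\sum_{t\in I}f_t^2-1\Big|\le\eta.\tag{2.1}$$

We call such $(u,f,c)$ *admissible*. These conditions concern sample paths, so the scores need not be Gaussian or serially independent. Define

$$L=\ell\int_{\mathbb R}\rho^2,\qquad\kappa=\frac{\theta^4L}{p_2},\qquad d_0=\frac{p_1p_2}{\theta^4}.$$

For example, autoregressive loadings with coefficient $e^{-1/\ell}$ have $\rho(\tau)=e^{-|\tau|}$ and $L=\ell$. Both $\theta$ and $\ell$ may depend on $n$.

**Assumption 3.** For some $c>0$, $\min(p_1,\ell,n/\theta^4)\ge n^c$ and $T\le n^{1/c}$. Also $T/d_0\to\infty$.

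A *monitor* is a stopping time $\hat\tau$, possibly randomised. Let $P_0$ be the law with no break. Fix $\alpha\in(0,1)$ and put

$$\Pi(d)=\sup_{\hat\tau:\,P_0(\hat\tau\le T)\le\alpha}\ \ \inf_{t^*\le T-d,\ (u,f,c)\text{ admissible}}P(t^*<\hat\tau\le t^*+d).$$

We call $d^*$ the *optimal delay* if $\Pi((1-\epsilon)d^*)\to0$ and $\Pi((1+\epsilon)d^*)\to1$ for every $\epsilon\in(0,1)$. A monitor *attains* $d^*$ if it achieves the second limit. Numbers of periods are rounded down.

All lower bounds use one prior $\pi$ on the signal

$$x=u\otimes y,\qquad y=(\theta f_tc_t)_{t\le d}.$$

Take $u$ uniform on the sphere, $f_t$ independent $N(0,1)$, and $(c_t)$ centred Gaussian with $Ec_tc_r^\top=aK_{tr}I_n/n$, where $a=1-\eta/2$. These three objects are independent. Then condition on the event

$$\mathcal G=\Big\{(2.1)\text{ holds and }\max_t\sum_r|K_{tr}\langle c_t,c_r\rangle|f_r^2\le L\Big\}.$$

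A tilde denotes an independent copy.

**Lemma 1.** *Under Assumptions 1–3, $P(\mathcal G)\to1$. If $d/w\to\infty$, there is a deterministic $\nu=(1+o(1))\theta^4d/n$ such that, for all $k\ge\kappa$ and all real $s$ with $ks^2<1$,*

$$E_\pi e^{s\langle y,\tilde y\rangle}\le2(1-ks^2)^{-\nu/(2k)}.\tag{2.2}$$

In applications, $s=\langle u,\tilde u\rangle$. When $\kappa\le1$ we can take $k=1$ in (2.2), and the drift disappears from the bound.

## 3 Online changepoint detection

### 3.1 Monitoring based on the flattened eigenvalue

Let $\hat\tau_1$ be the first time $\tau$ at which, for some window length $m\le\tau$,

$$\lambda_{\max}\Big(\sum_{t=\tau-m+1}^{\tau}X_tX_t^\top\Big)>\big(\sqrt{p_2m}+\sqrt{p_1}+\ln n\big)^2.\tag{3.1}$$

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(i) $P_0(\hat\tau_1\le T)\to0$. For every $\epsilon>0$, $\hat\tau_1$ detects the break within $(1+\epsilon)d_0$ periods with probability tending to one, uniformly over admissible signals and $t^*\le T-(1+\epsilon)d_0$.*

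*(ii) If $\kappa\le1$ for all large $n$, the optimal delay is $d_0$.*

*(iii) If $\liminf\kappa>1$, then $\Pi(\epsilon d_0)\to1$ for every $\epsilon>0$.*

To interpret the threshold, suppose $u$ were known. The vectors $X_t^\top u$ would follow a vector factor model with drifting loadings. For fixed $\kappa<1$, Lemma 1 with $s=1$ shows that any $O(n/\theta^4)$ periods carry bounded information about the presence of that factor. For fixed $\kappa>1$, Lemma A.3 detects it from that many periods with arbitrarily small errors. Thus $\theta^4L=p_2$ is the Baik–Ben Arous–Péché threshold for drifting loadings, and crossing it changes the order of the time needed to find $u$.

### 3.2 Monitoring based on block likelihood ratios

We now compute the delay in the second phase.

**Assumption 4.** The strength $\theta$ is fixed, $\ell=n$, and $p_1/n\to\gamma\in(0,\infty)$.

Any constant ratio $\ell/n$ can be absorbed in $\rho$. Here $\kappa=\theta^4\int\rho^2$. Put

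$$g(x)=x-\ln(1+x),\qquad h(x)=x+\ln(1-x).$$

For measurable $q:[0,D]\to[0,1)$, let $A_q$ be the positive trace-class operator on $L^2[0,D]$ with kernel $\sqrt{q(\tau)}\,\rho(\tau-\tau')\sqrt{q(\tau')}$. Define

$$\mathcal F(\theta,D)=\frac12\sup_{0\le s<1,\ q}\Big\{\gamma h(s)+\int_0^Dh(q(\tau))\,d\tau+\operatorname{tr}g(\theta^2sA_q)\Big\},\tag{3.2}$$

$$D^*=\inf\{D>0:\mathcal F(\theta,D)>0\}.$$

The trace in (3.2) equals $\theta^2s\int q-\ln\det(I+\theta^2sA_q)$, so the drift enters through a Fredholm determinant. The function $\mathcal F$ is nonnegative and nondecreasing in $D$.

The monitor compares recent data with piecewise constant loadings. A *block prior* has parameters $(\theta,D,M,\Sigma)$, where $\Sigma$ is an $M\times M$ correlation matrix. It covers $M$ consecutive blocks of $b=\lfloor Dn/M\rfloor$ periods and has the following independent components:

- $u$ is uniform on the unit sphere;
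- the scores $f^{(j)}$ of block $j$ are uniform on the sphere of radius $\sqrt b$ in $\mathbb R^b$;
- the block loadings are $(c^{(1)},\dots,c^{(M)})=U\Sigma^{1/2}$, with $U$ a uniform orthonormal $n\times M$ frame.

For each $M$, choose a countable dense set of parameters $(\theta,D,\Sigma)$ with $D$ ranging over the positive rationals. Enumerate the resulting priors as $\pi_1,\pi_2,\dots$. At time $\tau$, let $Y$ be the array of the latest $Mb$ observations and put

$$\Lambda_{j,\tau}=\int\exp\big(\langle Y,x\rangle-|x|^2/2\big)\,\pi_j(dx),$$

whenever this is defined. Let $\hat\tau_2$ be the first $\tau$ at which $\Lambda_{j,\tau}>2^jnT$ for some $j\le n$.

**Theorem 2.** *Under Assumptions 1–4, the optimal delay is*

$$d^*=\begin{cases}\gamma\theta^{-4}n^2,&\kappa\le1,\\ D^*n,&\kappa>1.\end{cases}$$

*The monitor $\min(\hat\tau_1,\hat\tau_2)$, which uses neither $\theta$ nor $\rho$, attains it in both cases with false alarm probability tending to zero.*

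**Proposition 1.** *We have $D^*>0$, and $D^*<\infty$ if and only if $\kappa>1$. For fixed $\rho$ and $\gamma$, as $\kappa\downarrow1$,*

$$D^*\asymp(\kappa-1)^{-3}\ln\frac1{\kappa-1}.$$

An arbitrarily small fixed change in the speed of drift can therefore change the optimal delay by a factor of order $n$.

## 4 Extension and discussion

### 4.1 Polynomial statistics

The rule $\hat\tau_1$ runs in polynomial time, whereas $\hat\tau_2$ integrates over sets of dimension proportional to $n$. The next result addresses this difference.

**Theorem 3.** *Let Assumptions 1–3 hold and fix $\epsilon\in(0,1)$. There are $c,C>0$ such that, for large $n$, every polynomial $G$ of degree at most $cp_1/\max(1,\kappa)$ in the observations up to time $t^*+(1-\epsilon)d_0$ satisfies*

$$|E_\pi G-E_0G|\le C\sqrt{\operatorname{Var}_0G}.$$

Under Assumption 4, no polynomial of degree $cn$ moves its mean by more than a bounded number of null standard deviations before $(1-\epsilon)d_0$ periods. For $\kappa>1$, the break is nevertheless detectable after $O(n)$ periods.

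Such bounds are commonly taken as evidence of computational hardness (Kunisky, Wein and Bandeira, 2022), although they do not bound running time. The barrier here has a sharp constant. By contrast, for a constant symmetric tensor spike, polynomial-time algorithms can improve the threshold constant arbitrarily (Li, 2025).

### 4.2 The role of projection

Over $m$ post-break periods with $m/w\to\infty$, the fraction of signal energy retained by a fixed $k$-dimensional column projection is at most

$$\frac{k\max_t\sum_{r\le m}f_r^2|\langle c_t,c_r\rangle|}{\sum_{t\le m}f_t^2|c_t|^2}=O\Big(\frac{k\ell\ln^2n}{m}+k\eta\Big).$$

For bounded $k$ and $\kappa$, this tends to zero at $m\asymp d_0$, however the projection is chosen. On the windows required when $\kappa\le1$, projection discards almost all of the signal.

Our lower bounds concern column loadings that the existing factors do not reveal. This includes a first factor appearing in pure noise, and a break that adds both a row and a column factor. If a pervasive old factor shares the loadings $c_t$, they can be estimated from $R^\top X_t$ period by period, and the problem is easier.

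## 5 Conclusions

Persistence of the column loadings has no first-order value for detection when $\theta^4L\le p_2$. Beyond that threshold it changes the order of the delay, and in the proportional regime the constant is given by (3.2).

The results assume white Gaussian noise, one new factor and a known pre-break row space. Outside the proportional regime, we establish the threshold and the exact delay under fast drift, but not the exact delay under slow drift.

## References

Baik, J., G. Ben Arous and S. Péché (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.

Bandeira, A., A. El Alaoui, S. Hopkins, T. Schramm, A. Wein and I. Zadik (2022). The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. *NeurIPS*.

Banerjee, D. and Z. Ma (2022). Optimal signal detection in some spiked random matrix models. *Ann. Statist.* 50.

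Barbier, J., N. Macris and L. Miolane (2017). The layered structure of tensor estimation and its mutual information. *Allerton Conference*.

Barigozzi, M. and L. Trapani (2020). Sequential testing for structural stability in approximate factor models. *Stochastic Process. Appl.* 130.

Bates, B., M. Plagborg-Møller, J. Stock and M. Watson (2013). Consistent factor estimation in dynamic factor models with structural instability. *J. Econometrics* 177.

Cen, Z. and H. Cho (2026). Multiple change point detection in the mean and covariance of high-dimensional matrix time series. arXiv:2610.07392.

Chen, B., E. Y. Chen, S. Bolivar and R. Chen (2024). Time-varying matrix factor models. arXiv:2404.01546.

Chen, E. Y. and J. Fan (2023). Statistical inference for high-dimensional matrix-variate factor models. *J. Amer. Statist. Assoc.* 118.

Chen, H.-B., J.-C. Mourrat and J. Xia (2022). Statistical inference of finite-rank tensors. *Ann. H. Lebesgue* 5.

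Chen, W.-K. (2019). Phase transition in the spiked random tensor with Rademacher prior. *Ann. Statist.* 47.

El Alaoui, A., F. Krzakala and M. Jordan (2020). Fundamental limits of detection in the spiked Wigner model. *Ann. Statist.* 48.

Feldman, M. (2023). Spiked singular values and vectors under extreme aspect ratios. *J. Multivariate Anal.* 196; arXiv:2104.15127.

Ghasemian, A., P. Zhang, A. Clauset, C. Moore and L. Peel (2016). Detectability thresholds and optimal algorithms for community structure in dynamic networks. *Phys. Rev. X* 6.

He, Y., X.-B. Kong, L. Trapani and L. Yu (2021). Online change-point detection for matrix-valued time series with latent two-way factor structure. arXiv:2112.13479.

Jagannath, A., P. Lopatto and L. Miolane (2020). Statistical thresholds for tensor PCA. *Ann. Appl. Probab.* 30.

Kunisky, D., A. Wein and A. Bandeira (2022). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. In *Mathematical Analysis, its Applications and Computation*. Springer.

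Li, Z. (2025). A smooth computational transition in tensor PCA. arXiv:2509.09904.

Mossel, E., J. Neeman and A. Sly (2015). Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields* 162.

Onatski, A., M. Moreira and M. Hallin (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* 41.

Perry, A., A. Wein, A. Bandeira and A. Moitra (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.* 46.

Su, L. and X. Wang (2017). On time-varying factor models: estimation and testing. *J. Econometrics* 198.

Wang, D., X. Liu and R. Chen (2019). Factor models for matrix-valued high-dimensional time series. *J. Econometrics* 208.

Xie, L., Y. Xie and G. Moustakides (2020). Sequential subspace change point detection. *Sequential Anal.* 39.

Yu, L., Y. He, X. Kong and X. Zhang (2022). Projected estimation for large-dimensional matrix factor models. *J. Econometrics* 229.

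Zhang, Y., Z. Cen and H. Cho (2026). Detection and mode-identification of multiple change points in tensor factor models. arXiv:2604.11300.

## Appendix: Technical lemmas and proofs

For a random signal $x$ and an independent standard Gaussian array $Z$, write

$$\Lambda(Y)=E_{\tilde x}\exp(\langle Y,\tilde x\rangle-|\tilde x|^2/2),\qquad\mathcal K(x)=E\ln\Lambda(x+Z).$$

These are the likelihood ratio and the Kullback–Leibler divergence of $x+Z$ relative to $Z$. Note that $E\Lambda(x+Z)=Ee^{\langle x,\tilde x\rangle}$. We write $\|x\|_2=(E|x|^2)^{1/2}$.

### A.1 Results used from the literature

**(F)** (Feldman, 2023, Theorem 1.1.) Let $p\to\infty$ and $p/N\to0$. Add to a standard Gaussian $p\times N$ matrix a deterministic rank-one matrix of squared norm $(\beta+o(1))\sqrt{pN}$, where $\beta>1$. The largest singular value $\sigma_1$ satisfies $(\sigma_1^2-N)/\sqrt{pN}\to\beta+1/\beta$ in probability.

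**(CMX)** (Chen, Mourrat and Xia, 2022, Theorem 1.1, specialised.) Let $\Xi$ be a random $N\times k$ matrix with columns $\xi_i$, where $k$ is fixed and $|\Xi|^2\le Nk$. Fix a list $\mathcal T$ of index triples. With independent standard Gaussian noise, observe

$$\sqrt{2t}\,N^{-1}\xi_i\otimes\xi_j\otimes\xi_l\quad((i,j,l)\in\mathcal T),\qquad\text{and}\qquad\Xi(2V)^{1/2},$$

where $t\ge0$ and $V\succeq0$. Let $NF_N(t,V)$ be the log-likelihood ratio against pure noise, evaluated at these observations. Suppose that $EF_N(0,\cdot)$ converges pointwise to a $C^1$ function $\psi$, and that $E\sup|F_N-EF_N|^2\to0$ on each compact set of $(t,V)$. Then

$$EF_N(t,0)\to\sup_{Q\succeq0}\inf_{V\succeq0}\Big\{\psi(V)-\operatorname{tr}QV+t\sum_{(i,j,l)\in\mathcal T}Q_{ii}Q_{jj}Q_{ll}\Big\}.\tag{A.1}$$

**(KWB)** (Kunisky, Wein and Bandeira, 2022.) The projection of $\Lambda$ in $L^2(P_0)$ on polynomials of degree at most $m$ has squared norm $\sum_{j\le m}E\langle x,\tilde x\rangle^j/j!$.

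### A.2 Technical lemmas

**Proof of Lemma 1.** Hölder continuity and decay of $\rho$ give $\sum_rK_{tr}^2\le L(1+O(n^{-c}))$ and $\sum_r|K_{tr}|=O(L)$.

Apply Gaussian and chi-square tail bounds, with a union bound over polynomially many indices. With probability tending to one, the conditions on $f$ in (2.1) hold and, for all $t,r$,

$$|\langle c_t,c_r\rangle-aK_{tr}|\le n^{-1/3},\quad\sum_rK_{tr}^2f_r^2\le L(1+O(n^{-c})),\quad\sum_r|K_{tr}|f_r^2=O(L).$$

Since $a=1-1/(2\ln n)$, these bounds imply $\mathcal G$ for large $n$.

Now fix $(\tilde f,\tilde c)\in\mathcal G$. Removing the conditioning on the other copy costs a factor at most $1/P(\mathcal G)\le2$. Given $f$, the variable $\langle y,\tilde y\rangle$ is then centred Gaussian with variance $f^\top Jf$, where

$$J_{tr}=\frac{a\theta^4}{n}\tilde f_t\tilde f_rK_{tr}\langle\tilde c_t,\tilde c_r\rangle.$$

The matrix $J$ is positive semidefinite by the Schur product theorem. Its nonzero eigenvalues are those of the matrix with entries $a\theta^4K_{tr}\langle\tilde c_t,\tilde c_r\rangle\tilde f_r^2/n$. The row-sum bound in $\mathcal G$ therefore gives $\|J\|\le\kappa$. Also, (2.1) gives $\operatorname{tr}J\le\nu$.

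Integrating over $c$ and then $f$ yields $\det(I-s^2J)^{-1/2}$. For $0\le\lambda\le k$, convexity gives

$$-\ln(1-s^2\lambda)\le-\frac\lambda k\ln(1-s^2k).$$

Summing over the eigenvalues of $J$ proves (2.2). ∎

**Lemma A.1.** *Let $d=o(T)$ and $x\sim\pi$. If $\Lambda(x+Z)$ is bounded in probability, then $\Pi(d)\to0$.*

*Proof.* For any monitor, one of $\lfloor T/d\rfloor$ disjoint intervals gives an event $\mathcal A=\{t^*<\hat\tau\le t^*+d\}$ with $P_0(\mathcal A)\le1/\lfloor T/d\rfloor$. Place the break at this $t^*$. The likelihood ratio of the data up to time $t^*+d$ is $\Lambda$, so

$$P_\pi(\mathcal A)\le CP_0(\mathcal A)+P_\pi(\Lambda>C).$$

Let $n\to\infty$ and then $C\to\infty$. The claim follows because $\pi$ is supported on admissible signals. ∎

**Lemma A.2.** *For any coupling of square-integrable signals $x_1,x_2$,*

$$|\mathcal K(x_1)-\mathcal K(x_2)|\le\max_i\|x_i\|_2\,\|x_1-x_2\|_2.$$

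*Proof.* Let $\Lambda_2$ correspond to $x_2$. Gibbs' inequality gives $\mathcal K(x_1)\ge E\ln\Lambda_2(x_1+Z)$. The function $\ln\Lambda_2$ is convex, and its gradient at $x_2+Z$ is $E[x_2\mid x_2+Z]$. Hence

$$\mathcal K(x_1)\ge\mathcal K(x_2)-\|x_2\|_2\|x_1-x_2\|_2.$$

Exchange the two signals. ∎

**Lemma A.3.** *Let Assumptions 1–3 hold with $\liminf\kappa>1$. There are constants $s_0<1$ and $B$ such that, for every $\delta>0$, some randomised test based on $b=\lfloor Bn/\theta^4\rfloor$ independent vectors $z_t\sim N(\mu_t,I_n)$ has the following properties. It rejects with probability at most $\delta$ if all $\mu_t=0$. It rejects with probability at least $1-\delta-o(1)$ if $\mu_t=s\theta f_tc_t$, uniformly over $s\in[s_0,1]$ and any $b$ consecutive periods of an admissible signal.*

*Proof.* Let $H=(K_{tr}^2)_{t,r\le b}$, which is positive semidefinite, and fix $1<\lambda_0<\liminf\kappa$. For a sufficiently large constant $r_0$, the average row sum of $H$ exceeds $\lambda_0n/\theta^4$ whenever $b\ge r_0\ell$. If $b<r_0\ell$, that average is at least $c(r_0)b$, so the same bound holds once $B$ is large. Choosing $s_0$ close to one, we obtain a constant $\lambda$ with

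$$s_0^4\theta^4\|H\|/n\ge\lambda>1.$$

Rotate all the $z_t$ by one uniform orthogonal matrix. With probability tending to one, $\max_{t,j}|\mu_{tj}|\le\theta n^{-1/2}\ln^2n$. Condition on such a rotation.

Fix $k\ge2$. In the complete bipartite graph of periods and coordinates, sum over all simple cycles $(t_1,j_1,\dots,t_k,j_k)$, counting each once and setting $t_{k+1}=t_1$:

$$S=\sum_{\text{cycles}}\ \prod_{i=1}^kK_{t_it_{i+1}}z_{t_ij_i}z_{t_{i+1}j_i}.$$

Under the null, distinct cycles are orthogonal. Thus $S$ has mean zero and variance

$$\sigma^2=\frac{n^k}{2k}\big(\operatorname{tr}H^k+o(b^k)\big).$$

Since $\operatorname{tr}H^k\ge\|H\|^k\ge cb^k$, we have $\sigma^2\asymp(bn)^k$.

Under the alternative, admitting repeated indices changes the mean by $o(\theta^{2k}b^k)$. Summing over the $j_i$ then produces the factors $f_{t_i}^2\langle c_{t_i},c_{t_{i+1}}\rangle$. By (2.1), the inner products may be replaced by $K_{t_it_{i+1}}$. Since $w=o(\min(b,\ell))$ and $\rho$ is uniformly continuous, each $f_{t_i}^2$ may then be replaced by one. Hence

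$$ES=\frac{(s\theta)^{2k}}{2k}\big(\operatorname{tr}H^k+o(b^k)\big),\qquad\frac{(ES)^2}{\sigma^2}\ge(1+o(1))\frac{\lambda^k}{2k}.$$

To find the variance, expand $S$ in products of noise entries. These are orthonormal and indexed by edge sets. Full cycles contribute $\sigma^2$.

Consider a nonempty proper subset of a cycle, with $e$ edges, $v_1$ period vertices and $v_2$ coordinate vertices. It is a union of paths, so $v_1,v_2\ge e/2$ and $v_1+v_2\ge e+1$. There are $O(b^{v_1}n^{v_2})$ such sets, and each lies in $O(b^{k-v_1}n^{k-v_2})$ cycles. Since $\theta^2/n\asymp(bn)^{-1/2}$, their total contribution is, up to powers of $\ln n$, at most

$$b^{2k-v_1}n^{2k-v_2}(bn)^{-(2k-e)/2}\le\frac{(bn)^k}{\min(b,n)}.$$

Thus $\operatorname{Var}S=(1+o(1))\sigma^2$.

Choose $k$ with $\lambda^k/(2k)>4/\delta$, and reject when $S>\sigma/\sqrt\delta$. Chebyshev's inequality gives both error bounds. ∎

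**Lemma A.4.** *Let $p_1/n\to\gamma$. If $x$ has the block prior with parameters $(\theta,D,M,\Sigma)$, then $\mathcal K(x)/n$ converges to*

$$\mathcal F_M=\frac12\sup_{s,q_j\in[0,1)}\Big\{\gamma h(s)+\frac DM\sum_jh(q_j)+\operatorname{tr}g\Big(\frac{\theta^2sD}M\Sigma^{1/2}\operatorname{diag}(q)\Sigma^{1/2}\Big)\Big\}.$$

*Proof.* Take $N$ proportional to $n$ and larger than $p_1,n,b$. Let $\Xi$ have the $2M+1$ columns $\sqrt Nu$, $\sqrt Nc^{(j)}$ and $\sqrt{N/b}\,f^{(j)}$, padded with zeros. Each has squared norm $N$. Use the triples corresponding to $(u,c^{(j)},f^{(j)})$, with $2tN=\theta^2b$. Then $\mathcal K(x)=NEF_N(t,0)$. By Lemma A.2, we may replace $t$ by its limit.

We check the hypotheses of (CMX). Represent the spheres and the frame by normalising Gaussian arrays. Then $\Xi$ is within $o(\sqrt N)$ in $L^2$ of a Gaussian matrix with independent rows. Its rows have finitely many limiting covariances $\Gamma_i$, in limiting proportions $\beta_i$. Lemma A.2 gives the smooth convex limit

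$$\psi(V)=\sum_i\beta_i\big\{\operatorname{tr}\Gamma_iV-\tfrac12\ln\det(I+2\Gamma_iV)\big\}.$$

On compact sets of $(t,V)$, the signal has norm $O(\sqrt N)$ and is an $O(1)$-Lipschitz function of $\Xi$. Therefore $NF_N$ is $O(\sqrt N)$-Lipschitz in $\Xi$ and the noise. The Poincaré inequalities for Gaussian measure, spheres and frames give $\operatorname{Var}F_N=O(1/N)$.

Moreover, $F_N$ is Lipschitz in $(\sqrt t,V^{1/2})$ with constant $O(1+W/\sqrt N)$, where $W$ is the sum of the multilinear operator norms of the noise arrays. A net argument gives $EW^2=O(N)$. Concentration is therefore uniform on compact sets, and (A.1) applies.

The function $\psi$ is invariant under changing the sign of the $u$ column, of any one $f$ column, or of all the $c$ columns together. Average over these sign changes. The infimum in (A.1), without the cubic term, is concave in $Q$, and averaging leaves the cubic term unchanged. We may thus take $Q$ block diagonal, with blocks $s$, $q_1,\dots,q_M$ and $Q_c$. By convexity of $\psi$, we may then take $V$ block diagonal too.

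For such $V$, up to $o(N)$,

$$N\psi(V)=\frac{p_1}2g\Big(\frac{2NV_u}{p_1}\Big)+\frac b2\sum_jg\Big(\frac{2NV_j}b\Big)+\frac n2\operatorname{tr}g\Big(\frac{2N}n\Sigma^{1/2}V_c\Sigma^{1/2}\Big).$$

We have $\inf_{v\ge0}\{g(v)-sv\}=h(s)$ for $s<1$, and the infimum is $-\infty$ otherwise. This gives the first two terms of $\mathcal F_M$.

Write $\psi_c$ for the last part of $\psi$, and put $V_0=ts\operatorname{diag}(q)$. Convexity gives

$$\sup_{Q_c\succeq0}\inf_{V_c\succeq0}\{\psi_c(V_c)+\operatorname{tr}Q_c(V_0-V_c)\}=\psi_c(V_0),$$

attained at $Q_c=\nabla\psi_c(V_0)\succeq0$. This is the third term. ∎

For the next two lemmas, write $\rho(\tau-\tau')=\langle e(\tau),e(\tau')\rangle$ for a continuous curve $e$ of unit vectors in a Hilbert space. The operator $\int_0^Dq(\tau)\,e(\tau)\otimes e(\tau)\,d\tau$ has the same nonzero eigenvalues as $A_q$, and we identify the two. Put

$$\Sigma_M=\big(\rho((i-j)D/M)\big)_{i,j\le M},\qquad\omega_M=\sup_{|\tau-\tau'|\le D/M}|e(\tau)-e(\tau')|.$$

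**Lemma A.5.** *Let Assumptions 1–4 hold. With $\Sigma=\Sigma_M$, we have $\mathcal F_M\to\mathcal F(\theta,D)$ as $M\to\infty$. If $x\sim\pi$ covers $Dn$ periods, then $\mathcal K(x)/n\to\mathcal F(\theta,D)$.*

*Proof.* Replace $e$ by its left-endpoint value on each of $M$ equal cells. This changes $A_q$ by at most $2D\omega_M$ in trace norm. Since $0\le g'\le1$, it changes (3.2) by at most $\theta^2D\omega_M$. In the resulting problem, concavity of $h$ allows $q$ to be constant on cells, so its value is $\mathcal F_M$. As $\omega_M\to0$, the first claim follows.

For the second, couple $x$ with the unconditioned Gaussian signal. Their squared $L^2$ distance is $o(n)$ because $P(\mathcal G)\to1$. Freezing $c_t$ within blocks costs at most $Cn(\omega_M^2+o(1))$ in squared distance. Normalising the scores and the Gaussian frame, and dropping the $O(M)$ leftover periods, costs $o(n)$. The result has the block prior. Apply Lemmas A.2 and A.4, and let $M\to\infty$. ∎

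**Lemma A.6.** *If $D<D^*$, then $\mathcal F(\theta',D)=0$ for some $\theta'>\theta$.*

*Proof.* Otherwise there are $\theta_j\downarrow\theta$ and pairs $(s_j,q_j)$ with positive objective in (3.2). We have $h(x)\le-x^2/2$ and

$$\operatorname{tr}g(\theta^2sA_q)\le\tfrac12\theta^4s^2\Big(\int q\Big)^2\le\tfrac12\theta^4s^2D\int q^2.\tag{A.2}$$

Positivity therefore forces $\theta_j^4s_j^2D>1$ and $\theta_j^4(\int q_j)^2>\gamma$.

Pass to a subsequence with $s_j\to s>0$ and $q_j\to q\ne0$ weakly in $L^2$. Continuity of $e$ gives $A_{q_j}\to A_q$ in trace norm. With $h(1)=-\infty$, the concave functional $\int h(q)$ is weakly upper semicontinuous. So $(s,q)$ has nonnegative objective at $\theta$.

Let $\tau_0\le D$ be the right endpoint of the essential support of $q$. Then

$$\langle e(\tau_0),A_qe(\tau_0)\rangle=\int q(\tau)\rho(\tau_0-\tau)^2d\tau>0.$$

Since $g'(x)=x/(1+x)$, it follows that $\langle e(\tau),g'(\theta^2sA_q)e(\tau)\rangle>0$ near $\tau_0$.

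Fix $D'\in(D,D^*)$, and give $q$ a small constant value $v$ on $(\tau_0,D')$. By convexity, the trace term increases by at least $cv$. The integral of $h$ decreases by $O(v^2)$. Thus $\mathcal F(\theta,D')>0$, contradicting $D'<D^*$. ∎

### A.3 Proofs of the main results

**Proof of Theorem 1.** (i) Under $P_0$, Gaussian concentration of the largest singular value bounds the probability of (3.1) by $e^{-(\ln n)^2/2}$. There are at most $T^2$ windows, so $P_0(\hat\tau_1\le T)\to0$.

Take the first $m=\lfloor(1+\epsilon)d_0\rfloor$ post-break observations and place them side by side. The result is a $p_1\times nm$ Gaussian matrix plus a rank-one matrix of squared norm

$$(1+o(1))\theta^2m=(\beta+o(1))\sqrt{p_1nm},\qquad\beta=\sqrt{1+\epsilon}.$$

Assumption 3 gives $p_1/(nm)\to0$. By (F), the largest singular value is

$$\sqrt{nm}+\tfrac12\big(\beta+\beta^{-1}+o_P(1)\big)\sqrt{p_1}.$$

Hence (3.1) holds with probability tending to one. The law of the singular value depends on the signal only through its norm, so the convergence is uniform.

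(ii) Let $d=(1-\epsilon)d_0$. Then $\nu\le(1-\epsilon/2)p_1$ for large $n$. The variable $s=\langle u,\tilde u\rangle$ has density proportional to $(1-s^2)^{(p_1-3)/2}$. Lemma 1 with $k=1$ gives

$$E\Lambda(x+Z)\le2E(1-s^2)^{-\nu/2}=2\,\frac{\mathrm B\big(\frac12,\frac{p_1-1-\nu}2\big)}{\mathrm B\big(\frac12,\frac{p_1-1}2\big)}=O(\epsilon^{-1/2}),$$

where $\mathrm B$ is the beta function. Lemma A.1 gives $\Pi(d)\to0$. Part (i) supplies the matching upper bound.

(iii) Take $s_0$ and $B$ from Lemma A.3. Choose a set of at most $e^{C_0p_1}$ unit vectors $v$ such that every unit $u$ has $\langle u,v\rangle\ge s_0$ for one of them.

At each time, form the latest $m=\lfloor\epsilon p_1/B\rfloor$ blocks of $b$ periods. They cover at most $\epsilon d_0$ periods. For each $v$, apply the test of Lemma A.3 to the vectors $X_t^\top v$ in each block, with independent randomisation. Stop if, for some $v$, at least half of the blocks reject.

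The false alarm probability is at most $Te^{C_0p_1}(4\delta)^{m/2}$. This tends to zero for a sufficiently small fixed $\delta<1/4$, because $B$ and $C_0$ do not depend on $\delta$.

At time $t^*+mb$, take $v$ with $\langle u,v\rangle\ge s_0$. Its $m$ tests are independent, and each rejects with probability at least $1-\delta-o(1)$. By Hoeffding's inequality, the monitor has stopped with probability tending to one. ∎

**Proof of Proposition 1.** By (A.2), $D^*\ge\theta^{-4}>0$. Young's inequality gives

$$\operatorname{tr}g(\theta^2sA_q)\le\tfrac12\theta^4s^2\operatorname{tr}A_q^2\le\tfrac12\kappa s^2\int q^2.$$

Since $h(q)\le-q^2/2-q^3/3$, the expression in braces in (3.2) is at most

$$\gamma h(s)+\tfrac16D(\kappa s^2-1)_+^3.$$

Thus $D^*=\infty$ if $\kappa\le1$. If $\kappa>1$, then $D^*\ge6\gamma|h(\kappa^{-1/2})|/(\kappa-1)^3$.

For the reverse bound, take a constant $q\le1/2$ and choose $s$ with $\kappa s^2=(\kappa+1)/2$. Decay of $\rho$ gives

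$$\operatorname{tr}A_q^2\ge q^2\Big(D\int\rho^2-C\Big),\qquad\operatorname{tr}A_q^3\le CDq^3.$$

Using $g(x)\ge x^2/2-x^3/3$ and $h(q)\ge-q^2/2-q^3$, the expression in braces is at least

$$\gamma h(s)-Cq^2+D\{(\kappa-1)q^2/4-Cq^3\}.$$

It is positive for small $q$ and large $D$. As $\kappa\downarrow1$, choosing $q=c(\kappa-1)$ gives the stated upper bound on $D^*$. ∎

**Proof of Theorem 2.** Since $E_0\Lambda_{j,\tau}=1$, Markov's inequality gives $P_0(\hat\tau_2\le T)\le1/n$. The case $\kappa\le1$ now follows from Theorem 1. Suppose that $\kappa>1$.

*Lower bound.* Fix $D<D^*$, and let $x\sim\pi$ cover $Dn$ periods. Fix $0<\zeta<\gamma/(4\kappa)$. Split the integral defining $\Lambda(x+Z)$ as $\Lambda_\le+\Lambda_>$, according to whether $\langle x,\tilde x\rangle\le\zeta n$.

Here $\nu=O(1)$. With $s=\langle u,\tilde u\rangle$, apply Lemma 1 on the event $\kappa s^2\le1/2$, and the bound $P(|s|>r)\le2e^{-p_1r^2/2}$ on its complement. This gives

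$$E\Lambda_\le=E\big[e^{\langle x,\tilde x\rangle}\mathbf 1\{\langle x,\tilde x\rangle\le\zeta n\}\big]\le C+2e^{\zeta n-p_1/(4\kappa)}=O(1).$$

For the other part, Lemmas A.5 and A.6 provide $\delta>0$ with $\mathcal K((1+\delta)x)=o(n)$. Put $Y^+=(1+\delta)x+Z$, and let $\Lambda^+$ be its likelihood ratio. Directly from the definition,

$$\Lambda_>\le e^{-\delta\zeta n}\Lambda(Y^+).$$

Since $E[\Lambda(Y^+)/\Lambda^+(Y^+)]=1$, we have $\Lambda(Y^+)=O_P(\Lambda^+(Y^+))$. The variable $\ln\Lambda^+(Y^+)$ has mean $o(n)$, and its negative part has mean at most one. It is therefore $o_P(n)$.

Consequently $\Lambda_>\to0$ in probability. Thus $\Lambda(x+Z)=O_P(1)$, and Lemma A.1 gives $\Pi(Dn)\to0$.

*Upper bound.* Fix a rational $D>D^*$ and put $\varphi=\mathcal F(\theta,D)>0$. Choose $\zeta>0$ with $2\theta\sqrt D\,\zeta<\varphi/4$.

We claim that some listed prior $\pi_j$, with parameters $(\theta',D,M,\Sigma)$ and $\theta'\le2\theta$, has two properties:

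1. Its limit in Lemma A.4 exceeds $\varphi/2$.
2. For large $n$, every admissible signal on the first $Mb$ post-break periods lies within $\zeta\sqrt n$ of its support.

The first holds for large $M$ and $(\theta',\Sigma)$ close to $(\theta,\Sigma_M)$, by Lemma A.5 and continuity.

For the second, freeze $c_t$ within blocks. By (2.1), this costs at most $\theta^2Dn(\omega_M^2+o(1))$ in squared distance. Each block of scores has norm $(1+o(1))\sqrt b$. The Gram matrix of the frozen loadings converges to $\Sigma_M$, so polar decomposition places them within $o(1)$ of $U\Sigma_M^{1/2}$ for some frame $U$. Taking $M$ large, and then $(\theta',\Sigma)$ sufficiently close, proves the claim.

The support of $\pi_j$ is one orbit of $O(p_1)\times O(n)\times O(b)^M$. Both its likelihood ratio $\Lambda_j$ and the noise law are invariant under this group. Hence $E\ln\Lambda_j(x_0+Z)$ is the same for every $x_0$ in the support, and by Lemma A.4 it is at least $n\varphi/2$ for large $n$.

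The function $\ln\Lambda_j$ is $2\theta\sqrt{Dn}$-Lipschitz, so the variance of $\ln\Lambda_j(x_0+Z)$ is $O(n)$. By the same Lipschitz bound and the second property, uniformly over admissible signals,

$$\ln\Lambda_{j,t^*+Mb}\ge n\varphi/2-2\theta\sqrt D\,\zeta n-O_P(\sqrt n)\ge n\varphi/4-O_P(\sqrt n).$$

The index $j$ is fixed, so $\ln(2^jnT)=O(\ln n)$. The monitor therefore stops within $Dn$ periods of the break with probability tending to one. Since $D$ can be arbitrarily close to $D^*$, the proof is complete. ∎
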